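# Releasing the Exponential Mechanism at Many Privacy Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private result is often published more than once, because the privacy budget grows or because its recipients are trusted to different degrees. For the Laplace and Gaussian mechanisms, the releases can be correlated so that each keeps its usual distribution and all of them together cost no more than the least private one. Koufogiannis, Han and Pappas conjectured that such lossless release is a general feature of differential privacy. In this work, we settle the distribution-preserving release problem for the exponential mechanism. With $n$ candidates, the best way of correlating $k$ releases costs as much as $\Theta(\min\{k,\sqrt{\ln n}\})$ independent runs. For convex learning in $d$ dimensions, the number is $\Theta(\min\{k,\sqrt d\})$. The bounds are tight under pure, concentrated and approximate differential privacy. Lossless release therefore fails by an unbounded factor, but arbitrarily many levels can be served exactly at a cost that does not depend on their number.

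## 1 Introduction

The privacy budget of a data analysis is rarely fixed once and for all. A hospital may give a coarse model to outside researchers and a finer one to its own staff. An analyst may also raise the budget step by step until a model is accurate enough (Ligett et al. 2017). In both cases, one question is answered at levels $\epsilon_1<\dots<\epsilon_k$, and an adversary may see all the answers.

There are three common ways of handling this situation:

i) *Composition:* running the mechanism independently at each level and paying $\sum_j\epsilon_j$;

ii) *Rounding:* running it only on a geometric grid of levels, which costs $O(\epsilon_k)$ but gives each recipient a noisier mechanism than the one requested;

iii) *Lossless release:* correlating the runs so that each has exactly the requested distribution and the total cost is $\epsilon_k$.

In this paper, we ask how close one can come to the third option for the exponential mechanism (McSherry and Talwar 2007). This mechanism is the standard tool for private selection and for learning finite classes. It also attains the optimal rate for convex empirical risk minimization under pure differential privacy (Bassily, Smith and Thakurta 2014).

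**Related work.** The closest works are Koufogiannis, Han and Pappas (2016) and Andersson et al. (2025). The former construct a lossless release of the Laplace mechanism from a jump process indexed by $\epsilon$, and conjecture that the phenomenon is intrinsic to differential privacy. The latter prove it for additive noise families ordered by convolution, with levels requested in any order. Whitehouse et al. (2022) study Gaussian noise, and Pan (2024) treats randomized response. Wang et al. (2026) consider multi-tier query release, and serve some non-additive mechanisms from templates generated at reference budgets.

These results do not give a lossless exponential mechanism. That mechanism can be implemented by adding Gumbel noise to the scores, but it is private only when the noisy scores stay hidden. To our knowledge, composition was the best available bound for releasing it exactly, and no lower bound growing with $n$ or $d$ was known.

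Our proofs use several existing ideas. Khalili et al. (2021) write the $\epsilon$-derivative of the selection probabilities as a sum over pairs of candidates, and we use the same identity. Realizing such a derivative by pairwise switching is familiar from imitation dynamics (Schlag 1998). The quantity that controls our upper bound is the thermodynamic length (Crooks 2007), and the same square roots appear in annealing schedules (Lovász and Vempala 2006; Štefankovič, Vempala and Vigoda 2009). The last step of our lower bound is a fingerprinting argument (Bun, Ullman and Vadhan 2014; Bun, Steinke and Ullman 2017), with records duplicated as in Steinke and Ullman (2016).

**Main contributions.** We determine the optimal cost up to absolute constants.

- We construct one random process that has the exact distribution of the exponential mechanism at every level. Any number of its releases at levels up to $\epsilon$ are jointly $O(\epsilon\sqrt{\ln n})$-differentially private.
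- We show that up to order $\sqrt{\ln n}$ levels, no correlation beats composition by more than a constant factor. This remains true under concentrated and approximate privacy.
- We prove both results for convex learning, with $d$ in place of $\ln n$. We also find the optimal cost when levels may be rounded by a given relative amount.

Section 2 gives the model. Section 3 analyzes selection from a finite set, and Section 4 turns to convex sets. Section 5 concludes. All proofs are in the appendix.

## 2 Model

Let $\mathcal Y$ be a set of outputs with a base measure $\pi$. It is either a set of $n$ candidates with the counting measure, or a convex body in $\mathbb R^d$ with the Lebesgue measure.

**Losses and scores.** A database $D$ is a list of records, and a record $z$ assigns a loss $f(y;z)\in[0,1]$ to each output $y$. The score of $y$ is $q_D(y)=-\sum_{z\in D}f(y;z)$. Two databases are neighbors if they differ in one record, in which case $\|q_D-q_{D'}\|_\infty\le1$. Our upper bounds hold for any bounded scores with this sensitivity. The letters $c$ and $C$ denote positive absolute constants.

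### 2.1 Differential privacy

**Definition 1 (Dwork et al. 2006; Bun and Steinke 2016).** An algorithm $\mathscr M$ is $(\epsilon,\delta)$-DP if
$$\Pr\{\mathscr M(D)\in A\}\le e^\epsilon\Pr\{\mathscr M(D')\in A\}+\delta$$
for all neighbors $D,D'$ and events $A$. It is $\epsilon$-DP if this holds with $\delta=0$. It is $\rho$-zCDP if the Rényi divergences satisfy $\mathrm D_\alpha(\mathscr M(D)\|\mathscr M(D'))\le\alpha\rho$ for all neighbors and all $\alpha>1$.

We use the following standard facts (see Bun and Steinke 2016).

- **(F1)** Post-processing preserves these guarantees. The parameters of pure DP, and those of zCDP, add over independent runs.
- **(F2)** $\epsilon$-DP implies $(\epsilon^2/2)$-zCDP, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.
- **(F3)** For databases differing in $r$ records, $(\epsilon,\delta)$-DP gives the parameters $(r\epsilon,re^{r\epsilon}\delta)$, and $\rho$-zCDP bounds the KL divergence by $r^2\rho$.

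### 2.2 Running the exponential mechanism at several levels

For a bounded score $q$ and $t>0$, define the density
$$p_t(y)=\frac{e^{tq(y)}}{\int e^{tq}\,d\pi}.$$
The exponential mechanism $\mathscr A_\epsilon(D)$ draws from $p_{\epsilon/2}$ with $q=q_D$. It is $\epsilon$-DP.

**Definition 2 (Joint release).** A joint release at levels $\epsilon_1,\dots,\epsilon_k$ is an algorithm with output $(Y_1,\dots,Y_k)$ such that $Y_j$ is distributed as $\mathscr A_{\epsilon_j}(D)$ for every $j$ and $D$. In an *$\eta$-rounded* joint release, $Y_j$ may be distributed as $\mathscr A_{\epsilon'}(D)$ for any $\epsilon'\in[(1-\eta)\epsilon_j,\epsilon_j]$, which may depend on $D$.

### 2.3 Cost metric

**Definition 3 (Optimal cost).** Fix $n,k,\eta$ and $\epsilon$. For a loss and $k$ levels in $(0,\epsilon]$, take the infimum of the values $\epsilon^*$ for which some $\eta$-rounded joint release is $(\epsilon^*,\delta)$-DP. We write $\epsilon^*_\delta$ for the supremum of this quantity over all losses, database sizes and levels. We define $\rho^*$ in the same way for zCDP.

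Exact release corresponds to $\eta=0$. Lossless release would give $\epsilon_0^*\le\epsilon$, whereas composition gives $\epsilon^*_0\le k\epsilon$.

## 3 Analysis

### 3.1 Sharing samples across levels

This subsection applies to both kinds of output set. Let $\mathcal C$ be a convex cone of bounded functions that contains every $q_D$. Let $\sigma_t(q)$ be the standard deviation of $q(Y)$ for $Y\sim p_t$, and define the *length*
$$\ell=\sup_{q\in\mathcal C}\int_1^2\sigma_t(q)\,dt .$$
We assume $\ell<\infty$, and first construct a release for $t\in[1,2)$.

**A jump process.** Let $g(u)=\ln(1+e^u)$. Draw $X_1\sim p_1$. From state $x$ at time $t$, let the process jump to $dy$ at rate $\lambda_t(x,y)\pi(dy)$, where
$$\lambda_t(x,y)=g\big(q(y)-q(x)\big)\,p_t(y).$$
Jumps from a state to itself are recorded like any other. Let $N$ be the number of jumps before time $2$.

**Lemma 1.** *The following statements hold.*

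1. *$X_t\sim p_t$ for every $t\in[1,2)$.*
2. *$E\{N\}\le1+\ell$.*
3. *If $|\mathcal Y|=n$, then $\ell\le\sqrt{\ln n}$ even when $\mathcal C$ contains all functions.*

A typical path thus serves all levels with $O(1+\ell)$ samples. This is not yet enough for privacy. Each jump leaks information, and $N$ is unbounded. Discarding the paths with many jumps would change the distribution of $X_t$. We instead cut such paths into short pieces and paste each piece onto a path with few jumps.

**Cutting.** Set $K=\lceil3(1+\ell)\rceil$. A *run* from $(t_0,x_0)$ with quota $h$ records the jump times and destinations of the process started at $x_0$ at time $t_0$. It stops at the $h$-th jump or at time $2$, whichever comes first. If it stops at $\tau$, it *covers* $[t_0,\tau)$. We define two measures on runs, where the start and the quota are part of the record.

- Under $\nu_1$, the run starts at time $1$ from $x_0\sim p_1$, with a quota $U$ uniform on $\{1,\dots,K\}$. It is *complete* if it covers $[1,2)$.
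- Under $\nu_2$, the quota is $K$, and the start has the unnormalized law $K^{-1}w(t,y)\,dt\,\pi(dy)$, where $w(t,y)=\int p_t(x)\lambda_t(x,y)\pi(dx)$.

The total mass of $\nu_2$ is $\theta=E\{N\}/K\le1/3$. The probability of a complete run is $a=\Pr\{N<U\}\ge1-\theta\ge2/3$. Let $G$ be $\nu_1$ conditioned on completeness. Let $\nu$ be the sum of $\nu_2$ and the restriction of $\nu_1$ to incomplete runs, so that $\nu$ has mass $1-a+\theta$.

**Pasting.** Define the probability measure
$$Q_q=(a-\theta)\,G\;+\;\nu\otimes G. \tag{1}$$
A draw from $Q_q$ is either a complete *background* run alone, or a *piece* from $\nu$ together with a background run. Its value at time $t$ is the state of the piece if there is a piece covering $t$. Otherwise it is the state of the background. This rule does not depend on $q$.

**Lemma 2 (Exactness).** *Under $Q_q$, the value at time $t$ has density $p_t$ for every $t\in[1,2)$.*

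**Lemma 3 (Stability).** *For $q,q'\in\mathcal C$ with $\|q-q'\|_\infty=\Delta$ and all $\alpha>1$,*
$$Q_q\le e^{61K\Delta}\,Q_{q'}\qquad\text{and}\qquad \mathrm D_\alpha(Q_q\|Q_{q'})\le C\alpha K\Delta^2 .$$

Using one copy of (1) for each doubling of $t$ gives the main upper bound.

**Theorem 1.** *There is a random family $(Y_\epsilon)_{\epsilon>0}$ in which each $Y_\epsilon$ is distributed as $\mathscr A_\epsilon(D)$, with the following property. For every $\epsilon>0$, any finite collection of its members at levels up to $\epsilon$ is jointly $61K\epsilon$-DP and $CK\epsilon^2$-zCDP. For $n$ candidates, $K\le4+3\sqrt{\ln n}$.*

The family does not depend on which levels are requested, so requests can arrive in any order. The guarantee for a coalition of recipients depends only on its highest level.

### 3.2 Privacy-Resolution Trade-off

Next, we show that nearby levels can be forced to reveal unrelated facts about the data.

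**Lemma 4 (Decoding).** *Let $0<\epsilon\le1$, $1\le k\le c\sqrt{\ln n}$ and $m_0=\lceil320/\epsilon\rceil$. There are a loss, a fixed list of records, levels $\epsilon/2\le\epsilon_1<\dots<\epsilon_k=\epsilon$, and maps $b_j:\mathcal Y\to\{\pm1\}$ with the following property.*

*Let $D$ consist of the fixed records and $m\in[m_0,2m_0]$ further records from $\{\pm1\}^k$. Let $S_j$ be the sum of the $j$-th coordinates of these further records. If $|S_j|\ge m/8$ and $(1-\frac1{40k})\epsilon_j\le\epsilon'\le\epsilon_j$, then*
$$\Pr\{b_j(\mathscr A_{\epsilon'}(D))\ne\operatorname{sign}S_j\}\le1/32 .$$

A joint release therefore answers $k$ separate majority queries, however its outputs are correlated. This leads to the lower bound.

**Theorem 2.** *There are absolute constants $c,k_0$ such that the following holds for $k_0\le k\le c\sqrt{\ln n}$, $0<\epsilon\le1$ and $0\le\eta\le1/(40k)$. Consider any $\eta$-rounded joint release for the instance of Lemma 4.*

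1. *If it is $\rho$-zCDP, then $\rho\ge ck\epsilon^2$.*
2. *If it is $(\epsilon^*,\delta)$-DP with $0\le\delta\le c\epsilon^2$, then*
$$\epsilon^*\ge c\min\big\{k\epsilon,\ \epsilon\sqrt{k\ln(1/\delta)},\ \ln(1/\delta)\big\}.$$
*In particular, $\epsilon^*\ge ck\epsilon$ when $\delta=0$.*

The two theorems determine the optimal cost.

**Corollary 1.** *Let $0<\epsilon\le1$ and $\kappa=\min\{k,\,1/\eta,\,\sqrt{\ln n}\}$, where $1/0=\infty$. If $\kappa$ exceeds an absolute constant, then*
$$\epsilon_0^*=\Theta(\kappa\epsilon),\qquad\rho^*=\Theta(\kappa\epsilon^2).$$
*If also $\epsilon\le\kappa^{-1/2}$ and $0<\delta\le c\epsilon^2$, then*
$$\epsilon_\delta^*=\Theta\Big(\epsilon\min\big\{\kappa,\sqrt{\kappa\ln(1/\delta)}\big\}\Big).$$

These are the usual composition costs of $\kappa$ runs, and each term of $\kappa$ corresponds to a method. Composition is optimal when there are few levels. A geometric grid is optimal when coarse rounding is acceptable. In all other cases, the process of Theorem 1 is optimal.

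## 4 Choosing from a convex set

We now let $\mathcal Y\subset\mathbb R^d$ be a convex body and let each loss be convex in $y$. Then $\mathscr A_\epsilon$ samples a model from a tempered log-concave density. We define the optimal costs as before, with the supremum taken over convex bodies and convex losses.

**Theorem 3.** *For convex losses in dimension $d$, Theorem 1, Theorem 2 and Corollary 1 hold with $\ln n$ replaced by $d$. The lower bounds hold for a polytope inside the unit ball and losses that are $1$-Lipschitz in the Euclidean norm.*

The upper bound uses the process of Section 3.1 without any discretization. The lower bound needs a different instance, in which the sample moves from one edge of a simplex to the next as the level rises. Convexity and Lipschitz continuity therefore do not restore lossless release.

## 5 Conclusion

We determined the privacy cost of publishing the exponential mechanism at many levels while preserving its output distributions. In the worst case, all levels together cost as much as $\Theta(\sqrt{\ln n})$ runs for selection and $\Theta(\sqrt d)$ runs for convex learning. The lower bounds concern the output distribution; if only worst-case accuracy up to a constant factor is needed, rounding suffices. Our constants are large and have not been optimized, and we have not studied the time needed to sample from (1).

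## Appendix

### Proofs

We use three elementary properties of $g$:
$$g(u)-g(-u)=u,\qquad 0<g'\le\min\{1,g\},\qquad g(u)\le\ln2+\max\{u,0\}.$$
Write $\Lambda_t(x)=\int\lambda_t(x,y)\pi(dy)$ for the total jump rate. It is bounded because $q$ is bounded, so the jump process is well defined.

**Proof of Lemma 1:**

1\. If the current density is $p_t$, the net flow into $y$ is
$$\int p_t(x)\lambda_t(x,y)\pi(dx)-p_t(y)\Lambda_t(y)=p_t(y)\int\big(q(y)-q(x)\big)p_t(x)\pi(dx)=\frac{d}{dt}p_t(y).$$
Thus $p_t$ solves the forward equation. Since the rates are bounded, the solution starting from $p_1$ is unique.

2\. Let $X,Y$ be independent with density $p_t$. By part 1, the expected jump rate at time $t$ is
$$E\{g(q(Y)-q(X))\}\le\ln2+\tfrac12E|q(Y)-q(X)|\le1+\sigma_t(q).$$
Integrating over $[1,2)$ gives the claim.

3\. The entropy $H(t)$ of $p_t$ lies in $[0,\ln n]$ and satisfies $H'(t)=-t\sigma_t(q)^2$. Hence $\int_1^2\sigma_t(q)^2dt\le\ln n$, and the Cauchy–Schwarz inequality gives $\ell\le\sqrt{\ln n}$. ∎

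**Proof of Lemma 2:**

Draw a full path of the jump process and an independent uniform $U\in\{1,\dots,K\}$. Cut the path at the jumps numbered $U,U+K,U+2K,\dots$. The first part has law $\nu_1$.

Given the path, each jump is a cut with probability $1/K$. The expected number of jumps in $dt$ that land in $dy$ is $w(t,y)\,dt\,\pi(dy)$. By the strong Markov property, what follows a jump, up to the $K$-th further jump, is a run with quota $K$. Therefore, for any set $B$ of runs, the expected number of later parts that lie in $B$ is $\nu_2(B)$.

Fix $t$ and a measurable $A\subseteq\mathcal Y$. Exactly one part covers $t$, and its state at $t$ is $X_t$. Let $G_t$ be the law of the state at $t$ under $G$. Since $\nu_1+\nu_2=aG+\nu$, Lemma 1 gives
$$\nu\{\text{covers }t,\text{ with state in }A\}=p_t(A)-aG_t(A).$$
Taking $A=\mathcal Y$ shows that the pieces covering $t$ have mass $1-a$. The remaining pieces have mass $\theta$. Hence the value of a draw from (1) lies in $A$ with probability
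$$(a-\theta)G_t(A)+\big[p_t(A)-aG_t(A)\big]+\theta G_t(A)=p_t(A).\qquad∎$$

**Proof of Lemma 3:**

Assume $\Delta>0$. Let $\varphi=(q'-q)/\Delta$ and $q_s=q+s\varphi$ for $s\in[0,\Delta]$. Each $q_s$ belongs to $\mathcal C$. All quantities below are evaluated at $q_s$, and $\partial$ denotes the derivative in $s$.

*Step 1: the rates.* Since $\|\varphi\|_\infty=1$ and $t\le2$,
$$|\partial\ln p_t|\le4,\qquad|\partial\ln\lambda_t|\le6,\qquad|\partial\ln w|\le10 .$$
For $Y\sim p_t$, we have
$$\partial\Lambda_t(x)=E\big\{g'(q_s(Y)-q_s(x))(\varphi(Y)-\varphi(x))\big\}+t\operatorname{Cov}\big(\varphi(Y),\,g(q_s(Y)-q_s(x))\big).$$
Because $g$ is $1$-Lipschitz, the second argument of the covariance has standard deviation at most $\sigma_t(q_s)$. Thus, for every state $x$,
$$|\partial\Lambda_t(x)|\le2+2\sigma_t(q_s). \tag{2}$$

*Step 2: one run.* Fix a start $(t_0,x_0)$ and a quota at most $K$. A run with jumps $(\tau_r,x_r)$ and stopping time $\tau$ has density
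$$\prod_r\lambda_{\tau_r}(x_{r-1},x_r)\cdot\exp\Big\{-\int_{t_0}^\tau\Lambda_t(X_t)\,dt\Big\}.$$
The reference measure and the support do not depend on $s$. Put $\psi=\partial\ln\lambda$, and let $\psi_r$ be its value at the $r$-th jump. The logarithmic derivative of the density is
$$M=\sum_r\psi_r-\int_{t_0}^\tau\partial\Lambda_t(X_t)\,dt .$$
By (2), $|M|\le6K+2+2\ell\le7K$.

Let $|\beta|\le1/12$. Using $u\le\ln(1+u)+u^2$ for $|u|\le1/2$, we get
$$e^{\beta M}\le e^{36K\beta^2}\cdot\prod_r(1+\beta\psi_r)\exp\Big\{-\beta\int_{t_0}^\tau\partial\Lambda_t(X_t)\,dt\Big\}.$$
The factor after $e^{36K\beta^2}$ is the likelihood ratio of a run with rates $(1+\beta\psi)\lambda$ to a run with rates $\lambda$. It therefore has mean one. For $|\beta|>1/12$, we have $|\beta M|\le7K|\beta|\le84K\beta^2$. Hence
$$E\{e^{\beta M}\}\le e^{84K\beta^2}\quad\text{for all }\beta\in\mathbb R. \tag{3}$$
In particular, $E\{M^2\}\le168K$ and $E|M|\le13\sqrt K$.

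*Step 3: the pasted measure.* Differentiating under the integral gives $|\partial a|\le4+13\sqrt K$ and $|\partial\theta|\le10\theta\le4$. Recall that $a\ge2/3$, $a-\theta\ge1/3$ and $K\ge3$. The logarithmic derivative of the density of $Q_{q_s}$ is then
$$V=M_{\rm background}+M_{\rm piece}+R,\qquad|R|\le80\sqrt K.$$
Here $M_{\rm piece}=0$ if there is no piece. The term $R$ collects the logarithmic derivatives of the starting densities, the term $-\partial\ln a$, and, if there is no piece, the term $\partial\ln(a-\theta)$. Thus $|V|\le14K+80\sqrt K\le61K$. Integrating over $s$ proves the first claim.

Next, $G\le\frac32\nu_1$ and $\nu\le\nu_1+\nu_2$. Applying (3) to both runs gives
$$E\{e^{\beta V}\}\le3e^{168K\beta^2+80\sqrt K|\beta|}\le9e^{1768K\beta^2}.$$
Also $E\{V\}=0$, because $Q_{q_s}$ has mass one for all $s$. If $K\beta^2\ge1$, the factor $9$ can be absorbed into the exponent. If $K\beta^2<1$, the power series gives
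$$E\{e^{\beta V}\}\le1+K\beta^2E\{e^{|V|/\sqrt K}\}\le1+CK\beta^2 .$$
So there is $v=O(K)$ such that $E\{e^{\beta V}\}\le e^{v\beta^2/2}$ for all $\beta$ and $s$.

*Step 4: Rényi divergence.* Fix $\alpha>1$. Let $P$ have density proportional to $Q_q^\alpha Q_{q'}^{1-\alpha}$, and put $J(s)=\mathrm{KL}(P\|Q_{q_s})$. This is finite by the first claim, and $J'(s)=-E_P\{V\}$. The Donsker–Varadhan inequality gives $\beta E_P\{V\}\le J(s)+v\beta^2/2$ for all $\beta$. Hence $|J'|\le\sqrt{2vJ}$, and so
$$\sqrt{J(\Delta)}\le x+y,\qquad\text{where }x=\sqrt{J(0)},\quad y=\Delta\sqrt{v/2}.$$
By the definition of $P$,
$$(\alpha-1)\mathrm D_\alpha(Q_q\|Q_{q'})=(\alpha-1)J(\Delta)-\alpha J(0)\le(\alpha-1)(x+y)^2-\alpha x^2\le\alpha(\alpha-1)y^2 .$$
This proves the second claim. ∎

**Proof of Theorem 1:**

For each $T\in\{2^i:i\in\mathbb Z\}$, draw independently from $Q_{Tq_D}$. If $\epsilon/2\in[T,2T)$, let $Y_\epsilon$ be the value of this draw at time $\epsilon/(2T)$. By Lemma 2, its density is proportional to $e^{\epsilon q_D/2}$.

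By Lemma 3, the draw indexed by $T$ is $61KT$-DP and $CKT^2$-zCDP. A finite collection of releases at levels up to $\epsilon$ is a function of finitely many draws with $T\le\epsilon/2$. These indices satisfy $\sum T\le\epsilon$ and $\sum T^2\le\epsilon^2$, so (F1) gives both guarantees. The bound on $K$ follows from Lemma 1. ∎

**Proof of Lemma 4:**

Write $t_j=\epsilon_j/2$ and $t=\epsilon'/2=(1-\eta)t_j$, where $0\le\eta\le1/(40k)$. For any levels in $[\epsilon/2,\epsilon]$ we have $\epsilon/5\le t\le\epsilon/2$, so the hypotheses imply
$$tm\le321,\qquad t|S_j|\ge8. \tag{4}$$

Let $L$ be a large absolute constant such that $e^L$ is an integer. Set $t_j=\epsilon(k+j)/(4k)$. For each index $i\in\{1,\dots,k\}$ and sign $b\in\{\pm1\}$, create
$$n_i=e^{L(4k^2-(k+i)^2)}$$
candidates labeled $(i,b)$. There are at most $2ke^{3Lk^2}$ of them, which is at most $n$ when $c$ is small. A record $z\in\{\pm1\}^k$ gives such a candidate the loss $\mathbf 1\{b\ne z_i\}$. The fixed records give it a total loss of $8Lk(k-i)/\epsilon$.

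Any remaining candidates receive loss $1$ from the records in $\{\pm1\}^k$. The fixed records give them so large a loss that their total probability is always below $0.005$. We use enough fixed records to keep each individual loss in $[0,1]$. The map $b_j$ returns the sign in the label, and returns $+1$ on unlabeled candidates.

With only the fixed records present, the logarithm of the ratio between the total weights of indices $i$ and $j$ is
$$-L(i-j)^2-2\eta L(k+j)(i-j)\le-L(i-j)^2/2 .$$
By (4), the other records change this ratio by a factor of at most $e^{321}$. For large $L$, the output therefore has index $j$ with probability at least $0.99$. Given index $j$, the odds in favor of the sign of $S_j$ are $e^{t|S_j|}\ge e^8$. The total error probability is less than $1/32$. ∎

**Proof of Theorem 2:**

Let $B_j=b_j(Y_j)$. The only property of the marginals that we use is
$$\Pr\{B_j\ne\operatorname{sign}S_j\}\le1/8\quad\text{whenever }|S_j|\ge m/8. \tag{5}$$

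*Step 1: a random database.* Fix an integer $r\in[1,m_0]$ and let $u=\lceil m_0/r\rceil$. Draw $P_1,\dots,P_k$ independently and uniformly from $[-1,1]$. Given these, draw independent signs $Z_{ij}$ with means $P_j$, for $i\le u$ and $j\le k$. The database contains the fixed records and $r$ copies of each row $Z_i$. Thus $m=ur\in[m_0,2m_0]$. Records with zero loss may be added to make the size independent of $r$. Define
$$W_i=\sum_{j=1}^kB_j(Z_{ij}-P_j).$$

*Step 2: the release is correlated with the rows.* Fix $j$. Let $h$ be the conditional expectation of $B_j$ given the $j$-th column of $Z$, and let $\bar Z$ be the average of that column. Since the columns are independent, conditioning also on $P_j$ does not change $h$. Put $H(p)=E\{h\mid P_j=p\}$. Differentiating the product distribution gives
$$E\Big\{h\sum_i(Z_{ij}-p)\,\Big|\,P_j=p\Big\}=(1-p^2)H'(p).$$
We average over $p$, integrate by parts, and use the posterior mean $u\bar Z/(u+2)$ of $P_j$. This yields
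$$E\Big\{B_j\sum_i(Z_{ij}-P_j)\Big\}=2E\{P_jh\}=\frac{2u}{u+2}E\{\bar Zh\}.$$
By (5), $\bar Zh\ge\frac34|\bar Z|$ when $|\bar Z|\ge1/8$. Otherwise $\bar Zh\ge-1/8$. In both cases $\bar Zh\ge\frac34|\bar Z|-\frac14$. Since $E|\bar Z|\ge E|P_j|=1/2$, we get $E\{\bar Zh\}\ge1/8$. Summing over $j$,
$$\sum_{i=1}^uE\{W_i\}\ge k/12. \tag{6}$$

*Step 3: resampling a row.* Replace the $r$ copies of $Z_i$ by copies of a fresh row drawn with the same means, and run the release on this database. Define $W_i'$ as above, using these outputs and the original $Z_i$. Given $P_1,\dots,P_k$, these outputs are independent of $Z_i$. Hoeffding's lemma gives
$$E\{e^{\beta W_i'}\}\le e^{k\beta^2/2}\quad\text{for all }\beta. \tag{7}$$

*Step 4: concentrated privacy.* Take $r=m_0$, so that $u=1$. Consider the joint law of the means, both rows and the outputs in each of the two experiments. By (F3), the KL divergence between these laws is at most $m_0^2\rho$. The Donsker–Varadhan inequality and (7) give $E\{W_1\}\le\sqrt{2km_0^2\rho}$. With (6), this yields $\rho\ge k/(288m_0^2)$, which proves part 1.

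*Step 5: pure and approximate privacy.* By (F3) and (7), for $x>0$,
$$\Pr\{W_i>x\}\le e^{r\epsilon^*-x^2/(2k)}+re^{r\epsilon^*}\delta .$$
Since $W_i\le2k$, we integrate over $[0,2k]$, using the trivial bound $1$ for $x\le\sqrt{2kr\epsilon^*}$. This gives
$$E\{W_i\}\le\sqrt{2k}\,\big(1+\sqrt{r\epsilon^*}\big)+2kre^{r\epsilon^*}\delta. \tag{8}$$

Let $\Gamma=\frac12\ln(1/\delta)$, which is at least $1$ when $c$ is small. If $\epsilon^*>\Gamma$, we are done. Otherwise take $r=\min\{m_0,\lfloor\Gamma/\epsilon^*\rfloor\}$, with $r=m_0$ if $\delta=0$ or $\epsilon^*=0$. The last terms of (8) then sum to at most $4km_0\sqrt\delta$, which is at most $k/24$ when $c$ is small. Comparing with (6),
$$\sqrt k\le34\,u\big(1+\sqrt{r\epsilon^*}\big).$$

If $r=m_0$, then $u=1$, and for $k\ge68^2$ we obtain $\epsilon^*\ge k/(68^2m_0)$. If $r<m_0$, then $\Gamma/2\le r\epsilon^*\le\Gamma$ and $u\le2m_0/r\le4m_0\epsilon^*/\Gamma$. In this case $\epsilon^*\ge\sqrt{k\Gamma}/(272m_0)$. Since $m_0\le321/\epsilon$, part 2 follows. ∎

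**Proof of Corollary 1:**

Independent runs are jointly $k\epsilon$-DP and $(k\epsilon^2/2)$-zCDP. If $\eta>0$, we may instead run the mechanism independently at the needed grid levels $\epsilon(1-\eta)^i$, $i\ge0$, and round each request down. This is $(\epsilon/\eta)$-DP and $(\epsilon^2/(2\eta))$-zCDP. Taking the best of these two methods and Theorem 1 gives $\epsilon_0^*=O(\kappa\epsilon)$ and $\rho^*=O(\kappa\epsilon^2)$. The upper bound on $\epsilon_\delta^*$ follows from $\epsilon^*_\delta\le\epsilon^*_0$, (F2) and $\kappa\epsilon^2\le1$.

For the lower bounds, apply Theorem 2 with $\lfloor c'\kappa\rfloor$ levels, where $c'=\min\{c,1/40\}$. Adding further levels cannot reduce the cost, by post-processing. Finally, $\epsilon\le\kappa^{-1/2}$ implies $\ln(1/\delta)\ge\epsilon\sqrt{\kappa\ln(1/\delta)}$, so the third term in Theorem 2 can be dropped. ∎

**Proof of Theorem 3:**

*Upper bound.* Take $\mathcal C$ to be the cone of bounded concave functions on $\mathcal Y$. We use the following published result: if $Y$ has a log-concave density $p$ on $\mathbb R^d$, then $\operatorname{Var}(\ln p(Y))\le d$ (see Fradelizi, Madiman and Wang 2016). Applied to $p_t$, it gives $t\sigma_t(q)\le\sqrt d$. Hence $\ell\le\sqrt d$, and Theorem 1 applies.

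*Lower bound.* It suffices to prove Lemma 4 for convex losses and $k\le c\sqrt d$. The proofs of Theorem 2 and Corollary 1 then apply unchanged.

*Step 1: the body.* Let $L\ge1$ be a large absolute constant, $\gamma=10Lk$ and $d'=d-6k+1$. For small $c$, we have $d'\ge2\gamma^2$. Let $x$ range over the probability simplex with the $6k$ coordinates $x_{i,b}$, where $1-k\le i\le2k$ and $b=\pm1$. Put $I(x)=\sum_{i,b}i\,x_{i,b}$ and
$$\mathcal Y=\Big\{(x,x'):\ x'\in\big[0,\ \zeta(1-\gamma I(x)/d')\big]^{d'}\Big\}.$$
This is a polytope of dimension $d$. For small $\zeta>0$, it fits in a unit ball of its affine hull. The losses will depend only on $x$. Integrating out $x'$ leaves a weight proportional to $e^{F(I(x))}$, where
$$F(s)=d'\ln(1-\gamma s/d').$$
On $[1-k,2k]$ we have $|\gamma s/d'|\le1/10$, and hence $-1\le F''\le0$.

*Step 2: losses and levels.* A record $z\in\{\pm1\}^k$ has loss $\max_{1\le i\le k}x_{i,-z_i}$. This loss is convex and $1$-Lipschitz, and takes values in $[0,1]$. The fixed records share equally the linear loss $\mu\sum_{i,b}(5k-i)^2x_{i,b}$. We use enough of them that each share has the same three properties. Define
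$$t_j=\frac{-F'(j)}{2\mu(5k-j)},\qquad j=1,\dots,k,$$
and choose $\mu$ so that $t_k=\epsilon/2$. The $t_j$ are increasing, $t_1\ge t_k/2$, and $t_j\mu\ge L$. Let $\epsilon_j=2t_j$, so that (4) holds. Let $b_j$ be the sign of $x_{j,+1}-x_{j,-1}$.

*Step 3: the density at level $j$.* Let $t=(1-\eta)t_j$ with $0\le\eta\le1/(40k)$. Expanding $(5k-i)^2$ around $i=j$ gives
$$F(I)-t\mu\sum_{i,b}(5k-i)^2x_{i,b}=\text{const}+E_1-\sum_{i\ne j,\,b}R_i\,x_{i,b},$$
where
$$E_1=F(I)-F(j)-F'(j)(I-j),\qquad R_i=t\mu(i-j)(i-j+\xi),\qquad\xi=\frac{2\eta(5k-j)}{1-\eta}.$$
We have $-(I-j)^2\le E_1\le0$, $0\le\xi\le1/2$, $t\mu\ge L/2$ and $R_i\ge L(i-j)^2/4$.

Let $\omega=\sum_{i\ne j,b}x_{i,b}$. Write $x_{j,+1}=(1-\omega)v$ and $x_{j,-1}=(1-\omega)(1-v)$ with $v\in[0,1]$. This change of variables has Jacobian $1-\omega$. The loss of a record is within $\omega$ of $1-v$ if $z_j=1$, and within $\omega$ of $v$ if $z_j=-1$. The $m$ records therefore contribute $\text{const}+tS_jv+E_2$ to the log-density, where $|E_2|\le321\omega$ by (4).

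*Step 4: comparison with a product measure.* Under a reference law $P_0$, let the $x_{i,b}$ with $i\ne j$ be independent exponential variables with rates $R_i$. Let $v$ be independent of them, with density proportional to $e^{tS_jv}$ on $[0,1]$. By Step 3, the true law has density proportional to
$$W=\mathbf 1\{\omega<1\}\,(1-\omega)\,e^{E_1+E_2}$$
with respect to $P_0$.

Note that $I-j=\sum_{i\ne j,b}(i-j)x_{i,b}$. Under $P_0$, the bound on $R_i$ gives $E\{\omega\}=O(1/L)$ and $\operatorname{Var}(I-j)=O(1/L^2)$. Moreover,
$$E\{I-j\}=\frac2{t\mu}\sum_{i\ne j}\frac1{i-j+\xi}=O(1/L).$$
To see the last bound, note that there are between $k$ and $2k$ indices on each side of $j$, so $|\sum_{i\ne j}(i-j)^{-1}|\le1$. The shift $\xi$ changes each term by at most $(i-j)^{-2}$.

It follows that $W\to1$ in $P_0$-probability as $L\to\infty$, uniformly in all other parameters. Since $0\le W\le e^{321}$, there is an absolute constant $L$ for which the true law is within total variation distance $0.01$ of $P_0$. Under $P_0$, the sign of $v-\frac12$ differs from that of $S_j$ with probability
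$$\frac1{1+e^{t|S_j|/2}}\le\frac1{1+e^4}<0.02 .$$
Hence $b_j$ errs with probability less than $1/32$, as required. ∎

### Extension to approximate samplers and permute-and-flip

Lemma 4 gives error probability $1/32$, while (5) only needs $1/8$. The lower bounds therefore hold for every algorithm whose outputs satisfy
$$\Pr\{Y_j\in A\}\le2\Pr\{\mathscr A_{\epsilon_j}(D)\in A\}+1/16\quad\text{for all }j,\ D\text{ and }A .$$
This includes samplers that are accurate only to total variation distance $1/16$.

It also includes permute-and-flip (McKenna and Sheldon 2020). That mechanism visits the candidates in random order and stops at $y$ with probability $a_y=e^{\epsilon(q(y)-\max q)/2}$. Let $Z=\sum_ya_y$. Representing the order by independent uniform arrival times, we see that it selects $y$ with probability
$$a_y\int_0^1\prod_{x\ne y}(1-sa_x)\,ds\le a_y\min\Big\{1,\frac1{Z-a_y}\Big\}\le\frac{2a_y}{Z}.$$
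The right side is twice the probability of $y$ under $\mathscr A_\epsilon$. Hence Theorem 2 applies to permute-and-flip as well.
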